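\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.25in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimating the Span of the Coefficients of a Mixture of Linear Regressions by Expectation Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give global guarantees for expectation maximization (EM) applied to a mixture of $K$ linear regressions with estimated weights, intercepts and variances. The number $K$ and the initial guess are arbitrary, and the model may be wrong. Suppose the response depends on a Gaussian covariate only through a subspace $V$, such as the span of the true coefficient vectors. We show that every fixed point of population EM, including every saddle point and spurious local maximum, has all its slopes in $V$. With $n$ observations in dimension $d$ and no sample splitting, EM on a bounded parameter set brings all slopes within $O((d\log n/n)^{1/4})$ of $V$, simultaneously from all initial guesses. The bound improves to $O((d\log n/n)^{1/2})$ when the fitted components are separated. For generic regression laws, every fixed point with at least $\dim V$ distinct components spans $V$ exactly, so EM estimates $V$ at these rates whichever such point it approaches.

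We also show that the Gaussian law is the only one with this property. An irrelevant covariate with any other nondegenerate law of finite variance receives nonzero coefficients at a fixed point of some regression problem.
\end{abstract}

\noindent\textbf{Index terms ---} Mixture models; expectation-maximization algorithm; model misspecification; dimension reduction; Stein's lemma.

\section{Introduction}\label{sec:intro}

A mixture of linear regressions is usually fitted by choosing a number of components, assuming Gaussian errors, and running the EM algorithm \cite{DLR} until the likelihood stops increasing. Both choices may be wrong, and the algorithm may stop at a poor local maximum. We ask what can still be trusted in its output.

Suppose we observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)\in\R^d\times\R$, and fit the conditional density
\begin{equation}\label{eq:model}
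p_\psi(y|x)=\sum_{j=1}^K\pi_jf_{\eta_j}(y|x),\qquad
f_{(c,\theta,v)}(y|x)=\frac{1}{\sqrt{2\pi v}}\,e^{-(y-c-\ip{\theta}{x})^2/(2v)}.
\end{equation}
The parameter $\psi$ consists of positive weights $\pi_j$ summing to one and components $\eta_j=(c_j,\theta_j,v_j)$. We do not assume that \eqref{eq:model} generates the data.

Our starting point is the work of Klusowski, Yang and Brinda \cite{KYB} on the symmetric model $Y=\pm\ip{\theta^*}{X}+\varepsilon$, with Gaussian covariates and Gaussian errors of known variance. They enlarged the basin of attraction of \cite{BWY} from a ball to a cone. Their proof rests on the fact that the population update of $\theta$ lies in $\mathrm{span}\{\theta,\theta^*\}$, and they point out the same property in Gaussian mixtures and in a neural network. They close by listing three assumptions (Gaussian covariates, Gaussian errors, and two components) and calling for a rigorous study of EM under misspecification.

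We show that a stronger span property holds once the variances are estimated, and that it needs only the first of these assumptions. Let $V$ be a subspace through which $Y$ depends on $X$.
\begin{enumerate}[(a)]
\item For every $K$ and every initial guess, EM drives the slopes into $V$. This holds in the population (Theorem~\ref{thm:pop}) and with a sample size nearly linear in $d$ (Theorem~\ref{thm:main}).
\item For generic regression laws, the slopes at every fixed point with at least $\dim V$ distinct components span $V$ (Lemma~\ref{lmm:generic}).
\item The population statement fails for every non-Gaussian law of an irrelevant covariate (Lemma~\ref{lmm:negative}).
\end{enumerate}

For the correctly specified symmetric model, the cone condition was removed in \cite{KQCCD}. Minimax rates and exact trajectories were found in \cite{KHC,LH}, and over-fitting was studied in \cite{Dwivedi}. For more components \cite{KC} and for misspecified data \cite{GM,Ghosh}, the guarantees require an initial guess near the target. Recent work proves global convergence of a gradient version of EM for mixtures of linear experts under a separation condition \cite{CVD}. The subspace $V$ can also be estimated by moment methods such as sliced inverse regression \cite{Li}. Our subject is the output of EM itself, for which we know of no earlier guarantee allowing any $K$, any initial guess and a misspecified model.

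Three results are closest to ours. Li and Duan \cite{LD} showed that the minimizer of a misspecified \emph{convex} regression criterion is proportional to the true index. Chen, Song, Xi and Zhang \cite[Corollary 2]{CSXZ} used Stein's lemma to show that the stationary points of an equally weighted Gaussian location mixture, with known variance and data from such a mixture, lie in the span of the true centers. For neural networks, the first-layer weights lie in $V$ at stationary points if the ridge penalty is strong \cite{MH}, and at \emph{second-order} stationary points if it is positive \cite{TPMT}. We treat all stationary points of a nonconvex, unpenalized and misspecified likelihood. The integration by parts that we use is a classical property of the Ornstein--Uhlenbeck generator \cite{BGL}. Our observation is that this generator is a direction within the model \eqref{eq:model}.

Section~\ref{sec:operator} states the population results, and Section~\ref{sec:relation} applies the same argument to two other models. Section~\ref{sec:initial} describes when the slopes span all of $V$. Section~\ref{sec:main} states the finite-sample theorem. Sections~\ref{sec:prooflemma} and~\ref{sec:proofthm} contain the main proofs, Section~\ref{sec:discussion} discusses limitations, and Appendix~\ref{app} proves the remaining lemmas.

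\section{The Empirical and Population EM Operator}\label{sec:operator}

Write $e_j=y-c_j-\ip{\theta_j}{x}$ for the residuals, $w_j=\pi_jf_{\eta_j}/p_\psi$ for the posterior class probabilities, and $\Pn$ for the sample average. Put
\[
\ell_n(\psi)=\Pn\log p_\psi,\qquad
Q_n(\psi'|\psi)=\Pn\sum_jw_j\log(\pi_j'f_{\eta_j'}).
\]
The empirical EM operator maximizes $Q_n(\cdot|\psi)$. It replaces $\pi_j$ by $\Pn w_j$, finds $(c_j,\theta_j)$ by least squares with weights $w_j$, and replaces $v_j$ by the weighted mean squared residual. We use two standard facts \cite{DLR}:
\begin{equation}\label{eq:ascent}
\ell_n(\psi')-\ell_n(\psi)\ge Q_n(\psi'|\psi)-Q_n(\psi|\psi),\qquad
\nabla_{\psi'}Q_n(\psi'|\psi)\big|_{\psi'=\psi}=\nabla\ell_n(\psi).
\end{equation}
Replacing $\Pn$ by $\E$ gives $\ell$, $Q$ and the population operator $M$. By a \emph{fixed point} we mean a stationary point of $\ell$, that is, a solution of
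\begin{equation}\label{eq:fixed}
\E w_j=\pi_j,\qquad \E[w_je_j]=0,\qquad \E[w_je_jX]=0,\qquad \E[w_j(e_j^2-v_j)]=0\qquad(j\le K).
\end{equation}

Let $V$ have dimension $r$. Use orthonormal coordinates on $V$ and $V^\perp$ to write $X=(U,Z)$ and $\theta_j=(a_j,b_j)$. The algorithm does not know this decomposition. We measure the distance of the slopes from $V$ by
\[
\beta(\psi)=\Big(\sum_j\|b_j\|^2\Big)^{1/2}.
\]

\begin{assumption}\label{ass:index}
$Z\sim N(0,I_{d-r})$ is independent of $(U,Y)$, and $\E[\|U\|^2+Y^2]<\infty$.
\end{assumption}

This holds if $X\sim N(0,I_d)$ and $Y$ is any square integrable function of $U$ and independent noise. Since EM commutes with invertible affine changes of $X$, the population results extend to any nondegenerate Gaussian design.

Consider the path that moves $b_j$ into the variance of component $j$:
\begin{equation}\label{eq:path}
b_j(t)=(1-t)b_j,\qquad v_j(t)=v_j+(2t-t^2)\|b_j\|^2,\qquad 0\le t\le1,
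\end{equation}
with $\pi_j,c_j,a_j$ unchanged. Call it $\psi(t)$, and define two functions of $(u,y,z)$:
\[
S_\psi=\frac{d}{dt}\log p_{\psi(t)}\Big|_{t=0},\qquad g_\psi=\nabla_z\log p_\psi .
\]
The next lemma says that the path increases the likelihood separately for each value of $(u,y)$. This is why the law of $(U,Y)$ does not matter.

\begin{lemma}\label{lmm:main}
For every $\psi$ and every $(u,y)$,
\begin{equation}\label{eq:identity}
\E\,S_\psi(u,y,Z)=\E\,\|g_\psi(u,y,Z)\|^2,
\end{equation}
and this quantity is strictly positive unless $\beta(\psi)=0$.
\end{lemma}

\begin{theorem}\label{thm:pop}
Let Assumption~\ref{ass:index} hold, and let $K$ be arbitrary.
\begin{enumerate}[(a)]
\item Every fixed point has $\theta_1,\dots,\theta_K\in V$.
\item Suppose that $(U,Y)$ has a density and that the conditional density of $Y$ given $U$ is bounded. Then, from every initial guess, the iterates $\psi^{t+1}=M(\psi^t)$ satisfy
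\[
\sum_j\pi_j^t\min\{1,\mathrm{dist}(\theta_j^t,V)\}\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hull}
Let $X\sim N(0,I_d)$ and $Y=\ip{\theta^*_I}{X}+\varepsilon$, where $I\in\{1,\dots,k\}$, the pair $(I,\varepsilon)$ is independent of $X$, and $\E\varepsilon^2<\infty$. For every $K$, the slopes at every fixed point lie in the affine hull of $\theta_1^*,\dots,\theta_k^*$.
\end{corollary}

Indeed, subtracting $\ip{\theta_1^*}{X}$ from $Y$ subtracts $\theta_1^*$ from every slope in \eqref{eq:fixed}, and Theorem~\ref{thm:pop} then applies with $V=\mathrm{span}\{\theta_i^*-\theta_1^*:i\le k\}$. The errors may be skewed, heavy tailed and different in each class. They can create extra fitted classes, but never more than $k$ affinely independent slopes. If a fixed point has $k$ affinely independent slopes, they determine the true affine hull exactly.

\begin{remark}
The variances must be estimated. With known variance, even the correctly specified symmetric model has nonzero fixed points orthogonal to $\theta^*$ \cite{KQCCD}, and these explain the anti-contractivity found in \cite[Lemma 2]{KYB}. The path \eqref{eq:path} is a direction of strict ascent at each of them.
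\end{remark}

The Gaussian assumption on $Z$ is also necessary.

\begin{lemma}\label{lmm:negative}
Let $Z$ be a real random variable with finite positive variance that is not Gaussian. Then there are $K$ and a finitely supported pair $(U,Y)$, independent of $Z$, for which some fixed point has $b_1=\dots=b_K=1$.
\end{lemma}

\section{Relationship to Gaussian Mixtures and Neural Networks}\label{sec:relation}

Along \eqref{eq:path}, the function $p_\psi$ is averaged over the substitution $z\mapsto(1-t)z+\sqrt{2t-t^2}\,Z'$, where $Z'$ is standard Gaussian. The derivative of this averaging at $t=0$ is the Ornstein--Uhlenbeck generator
\[
\mathcal L=\Delta_z-\ip{z}{\nabla_z}.
\]
The argument therefore applies to other models that are closed under the averaging. We give versions of the two that are compared in \cite{KYB}, keeping Assumption~\ref{ass:index}.

First, let $p$ be a Gaussian mixture density for $X$ with free means and covariances. Let $\gamma$ be the density of $Z$, and put $h=p/\gamma(z)$. Averaging $h$ amounts to applying the substitution to a draw from $p$, which gives another Gaussian mixture with the same weights. At a stationary point of $\E\log p(X)$, the computation in Section~\ref{sec:prooflemma} thus gives $0=\E[\mathcal Lh/h]=\E\|\nabla_z\log h\|^2$. Hence $p(u,z)=h(u)\gamma(z)$.

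Second, let $F(x)=\sum_j\alpha_j\Phi(c_j+\ip{\theta_j}{x})$ be a network whose activation $\Phi$ is the standard normal distribution function. This class is closed under the averaging because $\E\,\Phi(s+\sigma Z_1')=\Phi(s/\sqrt{1+\sigma^2})$. At a stationary point of $\E(F(X)-Y)^2$ we get $0=\E[(F-Y)\mathcal LF]=-\E\|\nabla_zF\|^2$. The network therefore depends on $U$ alone, without any penalty.

\section{Initialization}\label{sec:initial}

No initialization is needed to bring the slopes into $V$. We now give two conditions under which they also span $V$.

The sample likelihood of \eqref{eq:model} is unbounded for $K\ge2$, so we constrain the parameters, in the spirit of \cite{Hathaway}. Fix any $R\ge2K$ and let
\[
\Psi=\{\psi:\ \pi_j\ge1/R,\ \ v_j\ge1/R,\ \ c_j^2+\|\theta_j\|^2+v_j\le R\ \text{ for all }j\}.
\]
This set is compact and convex, and the path \eqref{eq:path} stays in it. Let $\Psi^\circ=\{\psi\in\Psi:\beta(\psi)=0\}$, and let $\nabla^\circ$ be the gradient in the coordinates $(\pi,c,a,v)$. Throughout this section, $1\le r\le K$.

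The first condition concerns the initial guess. Put
\[
\ell_*=\max\{\ell(\psi):\psi\in\Psi^\circ,\ \mathrm{span}\{\theta_1,\dots,\theta_K\}\ne V\}.
\]
An initial likelihood above $\ell_*$ stays above $\ell_*$, which rules out a limit in a proper subspace of $V$. When $r=1$, this only asks that the initial guess predict better than the fits that ignore $X$.

In the model of \cite{KYB}, this condition can be met at any nonzero cosine angle. Project $\theta^*$ on any line not orthogonal to it, and call the result $\theta^0$. The conditional law of $Y$ given $\ip{\theta^0}{X}$ has the form \eqref{eq:model} with slopes $\pm\theta^0$. Its likelihood exceeds $\ell_*$ by at least the mutual information between $Y$ and $\ip{\theta^0}{X}$, which is positive.

The second condition concerns the law of the data. For $\psi\in\Psi^\circ$ put
\[
G(\psi)=\max_{\psi'\in\Psi^\circ}\ip{\nabla^\circ\ell(\psi)}{\psi'-\psi}\ge0 .
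\]
Thus $G$ vanishes exactly at the stationary points of $\ell$ on $\Psi^\circ$, including those on the boundary. Call the law of $(U,Y)$ \emph{exhaustive} if the slopes span $V$ whenever $G(\psi)=0$ and $\psi$ has at least $r$ distinct components. Here components count as distinct even if they differ only in intercept or variance.

\begin{lemma}\label{lmm:generic}
Let $\mu$ be a law of $(U,Y)$ with $U\sim N(0,I_r)$ and all moments finite. Let $\mu_\eta$ be the law with the same $U$ and conditional density $f_\eta$, where the slope of $\eta$ is in $V$. Let $N\ge2K(r+3)$. For Lebesgue almost every $(\eta_1^*,\dots,\eta_N^*)$, and then almost every $\lambda\in(0,\infty)^N$, the law proportional to
\[
\mu+\sum_{l=1}^N\lambda_l\mu_{\eta_l^*}
\]
is exhaustive. The same holds with $\mu$ omitted.
\end{lemma}

So almost every mixture of $N$ regressions with slopes in $V$ is exhaustive, and so is almost every contamination of $\mu$ by such a mixture, however small. Applying the lemma for all integers $R\ge2K$ and using Theorem~\ref{thm:pop}, we find that for almost every such law, every unconstrained fixed point with at least $r$ distinct components satisfies $\mathrm{span}\{\theta_1,\dots,\theta_K\}=V$.

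\section{Main Theorem}\label{sec:main}

We analyze the iterates $\psi^{t+1}\in\arg\max_{\psi'\in\Psi}Q_n(\psi'|\psi^t)$, which use the whole sample at every step. This is the usual EM update whenever that update lies in $\Psi$. Call $\psi\in\Psi$ \emph{$\tau$-stationary} if
\[
\max_{\psi'\in\Psi}Q_n(\psi'|\psi)-Q_n(\psi|\psi)\le\tau^2 .
\]
By \eqref{eq:ascent}, this holds as soon as one step of EM from $\psi$, constrained or not, raises $\ell_n$ by at most $\tau^2$. That is the customary stopping rule.

Say that a set of components is \emph{separated} if $\|\eta_j-\eta_l\|\ge1/R$ for every two of them. Let $\widehat V(\psi)$ be the span of the top $r$ left singular vectors of the matrix $[\theta_1\cdots\theta_K]$, and write $P_V$ for the orthogonal projection on $V$.

\begin{assumption}\label{ass:tail}
$(U,Y)$ has a density, and $\rho=1+\|U\|+|Y|$ satisfies $\E e^{\rho/L}<\infty$ for some $L>0$.
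\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:index} and~\ref{ass:tail} hold. Suppose $n\ge\max\{3,d\log^5n\}$, and put $\epsilon=\sqrt{d\log n/n}$. There is a constant $C$, depending only on $K$, $R$ and the law of $(U,Y)$, such that with probability at least $1-C/n$ the following hold for all $\tau\in(0,1]$.
\begin{enumerate}[(a)]
\item From every initial guess $\psi^0\in\Psi$, all but at most $C/\tau^2$ of the iterates are $\tau$-stationary.
\item Every $\tau$-stationary $\psi$ satisfies
\[
\beta(\psi)\le C(\tau^{1/3}+\epsilon^{1/2}).
\]
If its $K$ components are separated, then $\beta(\psi)\le C(\tau+\epsilon)$.
\item Let $1\le r\le K$. A $\tau$-stationary $\psi$ satisfies
\[
\|P_{\widehat V(\psi)}-P_V\|_{\rm op}\le C(\beta(\psi)+\tau)
\]
if either (i) $\ell_n(\psi)\ge\ell_*+1/R$, or (ii) the law is exhaustive and some $r$ components of $\psi$ are separated.
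\end{enumerate}
\end{theorem}

The constant does not depend on $d$, and the initial guess may depend on the data in any way. The terms in $\tau$ are the algorithmic error, and the terms in $\epsilon$ are the statistical error. Up to the logarithm, $\epsilon$ is the error of least squares when $K=1$, and $\epsilon^{1/2}$ is the familiar rate for two coalescing components \cite{Dwivedi,KHC}.

When $r=1$, the separation in (ii) is vacuous. For an exhaustive single-index law, EM therefore estimates the index from every initial guess and for every $K$.

\section{Proof of Lemma~\ref{lmm:main} and Theorem~\ref{thm:pop}}\label{sec:prooflemma}

\begin{proof}[Proof of Lemma~\ref{lmm:main}]
Fix $(u,y)$ and drop the subscript $\psi$. Direct differentiation gives
\begin{equation}\label{eq:derivs}
g=\sum_jw_j\frac{e_j}{v_j}b_j,\qquad
\frac{\nabla_z^2p}{p}=\sum_jw_j\frac{e_j^2-v_j}{v_j^2}\,b_jb_j^\top .
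\end{equation}
Since $b_j'(0)=-b_j$ and $v_j'(0)=2\|b_j\|^2$,
\begin{equation}\label{eq:score}
S=\sum_jw_j\Big[\|b_j\|^2\,\frac{e_j^2-v_j}{v_j^2}-\frac{e_j\ip{b_j}{z}}{v_j}\Big]
=\frac{\Delta_zp}{p}-\ip{z}{g}
=\|g\|^2+\mathrm{div}_z\,g-\ip{z}{g}.
\end{equation}
The function $g$ and its derivatives grow polynomially in $z$. Stein's lemma therefore gives $\E\,\mathrm{div}_z\,g=\E\ip{Z}{g}$, which proves \eqref{eq:identity}.

If \eqref{eq:identity} is zero, then $p$ is constant in $z$. Choose $z_0$ that is not orthogonal to any nonzero $b_j$. As $z=sz_0$ with $s\to\infty$, the terms of $p$ with $b_j\ne0$ tend to zero and the others do not change. All terms are positive at $s=0$, so every $b_j$ must vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
At a fixed point, \eqref{eq:fixed} and the first expression in \eqref{eq:score} give $\E S=0$. Conditioning on $(U,Y)$ and applying Lemma~\ref{lmm:main} proves (a).

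For (b), put $W=(1,X,Y)$. Since $(X,Y)$ has a density, compactness of the sphere gives $\sup_{\|h\|=1}\mathbb P(|\ip{h}{W}|\le\delta)\to0$ as $\delta\to0$. So for each $\kappa>0$, the matrices $\E[wWW^\top]$ with $0\le w\le1$ and $\E w\ge\kappa$ lie in a compact set of positive definite matrices. The update of $\eta_j$ is a continuous function of $\E[w_jWW^\top]$. Hence the iterates are well defined, and for $t\ge1$ the components with $\pi_j^t\ge\kappa$ lie in a compact subset of $\R^{d+1}\times(0,\infty)$.

If the conditional density is at most $q_0$, then $\ell(\psi)\le\log\E p_\psi\le\log q_0$. The increments of $\ell(\psi^t)$ therefore tend to zero. By \eqref{eq:ascent}, so does
\begin{equation}\label{eq:gain}
Q(\psi^{t+1}|\psi^t)-Q(\psi^t|\psi^t)
=\mathrm{KL}(\pi^{t+1}\|\pi^t)+\sum_j\sup_{\eta}\E\big[w_j^t\log(f_\eta/f_{\eta_j^t})\big],
\end{equation}
and each term on the right is nonnegative.

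Suppose (b) fails. Pass to a subsequence along which $\pi^t\to\pi$ and $\eta_j^t\to\eta_j$ for $j\in J=\{j:\pi_j>0\}$, with some limiting slope outside $V$. By \eqref{eq:gain}, $\E w_j^t=\pi_j^{t+1}\to\pi_j$, so $w_j^t\to0$ in probability for $j\notin J$. It follows that for $j\in J$, $w_j^t$ converges in probability to the posterior probability $w_j$ of the mixture $(\pi_j,\eta_j)_{j\in J}$. Dominated convergence and \eqref{eq:gain} give $\E w_j=\pi_j$ and $\E[w_j\log(f_\eta/f_{\eta_j})]\le0$ for every $\eta$. The limit is thus a fixed point with $|J|$ components, contradicting (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofthm}

From here on, $C$ denotes a constant as in the theorem, which may change from line to line. We write $\beta=\beta(\psi)$. With probability at least $1-C/n$,
\begin{equation}\label{eq:event}
\max_i\rho_i\le C\log n,\qquad \Pn\rho^6\le C,\qquad \|\Pn ZZ^\top\|_{\rm op}\le9 .
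\end{equation}
The first two bounds follow from the inequalities of Markov and Chebyshev. The third holds because an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$. We work on this event.

\medskip\noindent\emph{Part (a).} On $\Psi$ we have $-C(1+e_1^2)\le\log p_\psi\le C$, so $|\ell_n|\le C$. Each iterate that is not $\tau$-stationary raises $\ell_n$ by more than $\tau^2$, and no iterate lowers it. This proves (a).

\medskip\noindent\emph{Part (b).} Define
\[
D_n(\psi)=\frac1n\sum_{i=1}^n\E_Z\|g_\psi(U_i,Y_i,Z)\|^2 .
\]
By Lemma~\ref{lmm:main}, this is the conditional mean of $\Pn S_\psi$ given all the pairs $(U_i,Y_i)$. Lemmas~\ref{lmm:conc} and~\ref{lmm:lower} in the appendix show that with probability at least $1-C/n$, for all $\psi\in\Psi$,
\begin{equation}\label{eq:sandwich}
\beta^4/C-C\epsilon^2\le D_n(\psi)\le2\,\Pn S_\psi+C\epsilon(\epsilon+\beta^2).
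\end{equation}
If the components are separated, $\beta^4$ may be replaced by $\beta^2$.

It remains to bound $\Pn S_\psi$. By \eqref{eq:event}, $\|\Pn WW^\top\|_{\rm op}\le C$ for $W=(1,X,Y)$. Since $0\le w_j\le1$, the gradient and Hessian of $Q_n(\cdot|\psi)$ then have norm at most $C$ on the convex set $\Psi$. Taylor's theorem and \eqref{eq:ascent} show that a $\tau$-stationary point satisfies
\begin{equation}\label{eq:firstorder}
\ip{\nabla\ell_n(\psi)}{\psi'-\psi}\le\tau^2+C\|\psi'-\psi\|^2\qquad\text{for all }\psi'\in\Psi .
\end{equation}
The path \eqref{eq:path} has the form $\psi(t)=\psi+t\xi-t^2\xi'$, where $\|\xi\|\le C\beta$, $\|\xi'\|\le\beta^2$ and $\ip{\nabla\ell_n(\psi)}{\xi}=\Pn S_\psi$. Taking $\psi'=\psi(t)$ gives $t\,\Pn S_\psi\le\tau^2+Ct^2\beta^2$. The choice $t=\tau/(\tau+\beta)$ yields
\[
\Pn S_\psi\le C\tau(\tau+\beta).
\]
With \eqref{eq:sandwich}, this gives
\[
\beta^4\le C(\tau\beta+\tau^2+\epsilon\beta^2+\epsilon^2),
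\]
and hence $\beta\le C(\tau^{1/3}+\epsilon^{1/2})$. In the separated case the left side is $\beta^2$. Since $\epsilon\beta^2\le C\epsilon\beta$, we then get $\beta\le C(\tau+\epsilon)$.

\medskip\noindent\emph{Part (c).} Let $\bar\psi\in\Psi^\circ$ be $\psi$ with every $b_j$ set to zero, and let $s_r$ be the $r$th singular value of $[a_1\cdots a_K]$. The set $\Psi^\circ$ is compact, and $\ell$, $G$ and $s_r$ are continuous on it. None of these objects depends on $d$. So there is $\kappa>0$ such that $s_r\ge\kappa$ in each of two situations:
\begin{enumerate}
\item[(i$'$)] $\ell(\bar\psi)\ge\ell_*+1/(2R)$;
\item[(ii$'$)] the law is exhaustive, $G(\bar\psi)\le\kappa$, and some $r$ components of $\bar\psi$ are at pairwise distance at least $1/(2R)$.
\end{enumerate}
Otherwise a limit point would contradict the definition of $\ell_*$ or of exhaustiveness.

Put $T_\psi=(\log p_\psi,\nabla^\circ\log p_\psi)$. It depends on $z$ only through $\delta=(\ip{b_j}{z})_{j\le K}$. Its norm is at most $C(\rho+\|\delta\|)^2$, and its derivative in $\delta$ has norm at most $C(\rho+\|\delta\|)^3$. Using the second bound when $\|\delta\|\le1$ and the first otherwise,
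\[
\|T_\psi-T_{\bar\psi}\|\le C(\rho^3\|\delta\|+\|\delta\|^2).
\]
By \eqref{eq:event} and the Cauchy--Schwarz inequality, $\Pn\|T_\psi-T_{\bar\psi}\|\le C\beta$.

Moreover, $T_{\bar\psi}$ is $C\rho^4$-Lipschitz in $\bar\psi$. For any fixed $\kappa'>0$, Chebyshev's inequality on a finite net of $\Psi^\circ$ therefore gives $\sup_{\Psi^\circ}\|(\Pn-\E)T_{\bar\psi}\|\le\kappa'$, outside an event of probability $C(\kappa')/n$.

Replacing $\psi'$ by $\psi+\tau(\psi'-\psi)$ in \eqref{eq:firstorder} shows that $\ip{\nabla\ell_n(\psi)}{\psi'-\psi}\le C\tau$ for all $\psi'\in\Psi^\circ$. The coordinates $b_j$ contribute at most $C\beta$ in absolute value to this inner product. Combining these estimates,
\[
|\ell_n(\psi)-\ell(\bar\psi)|+G(\bar\psi)\le C(\tau+\beta+\kappa').
\]
Fix $\kappa'$ small enough. If $\tau+\beta$ is below a small constant, then (i) implies (i$'$) and (ii) implies (ii$'$), so $s_r\ge\kappa$. If $\tau+\beta$ is above that constant, (c) is trivial.

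Finally, the $r$th singular value of $[\theta_1\cdots\theta_K]$ is at least $s_r$. Each unit vector of $\widehat V(\psi)$ thus equals $\sum_jh_j\theta_j$ with $\|h\|\le1/\kappa$, and its distance from $V$ is $\|\sum_jh_jb_j\|\le\beta/\kappa$. The two subspaces have the same dimension, so $\|P_{\widehat V(\psi)}-P_V\|_{\rm op}\le\beta/\kappa$. \qed

\section{Discussion}\label{sec:discussion}

As far as keeping the slopes in $V$ is concerned, the three assumptions listed in \cite{KYB} play different roles. The error law and the number of components can be wrong without harm, which covers the Laplace errors in their simulations. The Gaussian law of the irrelevant covariates cannot be replaced by their uniform law, or by any other, without restricting the regression problem.

We do not claim that EM recovers the individual coefficient vectors from an arbitrary initial guess. The constant in Theorem~\ref{thm:main} comes partly from compactness, so its dependence on $K$ and $R$ is not explicit. Lemma~\ref{lmm:generic} perturbs the truth by $2K(r+3)$ regressions, and we have not shown that almost every mixture of exactly $r$ regressions is exhaustive. For such mixtures one can use condition (i), or check that the $r$th singular value of the fitted slopes is not small and apply the last paragraph of Section~\ref{sec:proofthm}. Lastly, the fixed points in Lemma~\ref{lmm:negative} need not be local maxima.

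\appendix
\section{Appendix}\label{app}

We first prove the two halves of \eqref{eq:sandwich}, and then Lemmas~\ref{lmm:generic} and~\ref{lmm:negative}.

\begin{lemma}\label{lmm:conc}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-C/n$, every $\psi\in\Psi$ satisfies $D_n(\psi)\le2\,\Pn S_\psi+C\epsilon(\epsilon+\beta^2)$.
\end{lemma}

\begin{proof}
Fix $\psi$ and $(u,y)$, and regard $g$ as a function of $z$. Let $\zeta$ be the length of the projection of $z$ on $\mathrm{span}\{b_1,\dots,b_K\}$. Then $|e_j|\le C(\rho+\beta\zeta)$, so \eqref{eq:derivs} gives
\[
\|g(z)\|\le C\beta(\rho+\beta\zeta),\qquad
|\Delta_zp/p|+\|\nabla_zg\|_{\rm op}\le C\beta^2(\rho+\beta\zeta)^2 .
\]
Using the second bound when $\beta\zeta\le1$ and the first when $\beta\zeta>1$, we get
\begin{equation}\label{eq:gdiff}
\|g(z)-g(0)\|\le C\beta^2\rho^2\zeta .
\end{equation}
Since $g$ takes values in the span of the $b_j$, \eqref{eq:score} now gives
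\[
S=-\ip{z}{g(0)}+\widetilde S,\qquad |\widetilde S|\le C\beta^2\rho^2(1+\zeta^2).
\]

Condition on pairs $(U_i,Y_i)$ that satisfy the first two bounds of \eqref{eq:event}. The sample mean of the linear term is a centered Gaussian with variance $\Pn\|g(0)\|^2/n$. By \eqref{eq:gdiff}, this variance is at most $(2D_n+C\beta^4)/n$.

Each $\zeta_i^2$ is chi-squared with at most $K$ degrees of freedom, so the terms $\widetilde S_i$ are independent with sub-exponential norms $\sigma_i\le C\beta^2\rho_i^2$. Bernstein's inequality \cite[Theorem 2.8.1]{Vershynin} bounds their centered sum by $C\{(x\sum_i\sigma_i^2)^{1/2}+x\max_i\sigma_i\}$ with probability at least $1-2e^{-x}$. Hence, with probability at least $1-4e^{-x}$,
\[
|\Pn S_\psi-D_n|\le C\big(\sqrt{D_n}+\beta^2\big)\sqrt{x/n}+C\beta^2\,\frac{x\log^2n}{n}.
\]

The set $\Psi$ has an $n^{-6}$-net with at most $e^{Cd\log n}$ points. Take $x$ to be a large multiple of $d\log n$, and recall that $\epsilon\log^2n\le1$. A union bound gives $D_n\le\Pn S_\psi+C\epsilon(\sqrt{D_n}+\beta^2)$ on the net, which implies the claim there.

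The gradients of $S_\psi$ and $\|g_\psi\|^2$ in $\psi$ have norm at most $C(\rho+\|z\|)^4$, and \eqref{eq:event} gives $\rho_i+\|Z_i\|\le C\sqrt n$. So $\Pn S_\psi$ and $D_n(\psi)$ are $Cn^2$-Lipschitz, and passing from the net to $\Psi$ costs at most $Cn^{-4}\le C\epsilon^2$.
\end{proof}

\begin{lemma}\label{lmm:indep}
If $\eta_1,\dots,\eta_K$ are distinct and $\sum_jq_jf_{\eta_j}\equiv0$ for polynomials $q_j(x,y)$, then every $q_j$ is zero.
\end{lemma}

\begin{proof}
For $x$ outside finitely many hyperplanes, the pairs $(v_j,c_j+\ip{\theta_j}{x})$ are distinct. Among the indices with $q_j(x,\cdot)\ne0$, the one with the lexicographically largest pair would dominate the sum as $y\to+\infty$. So there is no such index.
\end{proof}

\begin{lemma}\label{lmm:lower}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-C/n$, every $\psi\in\Psi$ satisfies $D_n(\psi)\ge\beta^4/C-C\epsilon^2$. If its components are separated, then $D_n(\psi)\ge\beta^2/C-C\epsilon^2$.
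\end{lemma}

\begin{proof}
The quantities $D_n$ and $\beta$, the constraints and the separation depend on the $b_j$ only through their Gram matrix. We may therefore take $b_j\in\R^K$ and $Z\sim N(0,I_K)$, so that $\Psi$ has a dimension free of $d$. Fix a ball $B$ that contains $(U,Y)$ with positive probability, and put
\[
H_\psi(u,y)=\mathbf 1_B(u,y)\,\E_Z\big[\mathbf 1_{\{\|Z\|\le1\}}\|\nabla_zp_\psi(y|u,Z)\|^2\big],\qquad A(\psi)=\E H_\psi(U,Y).
\]
Since $p_\psi^2\le R$, we have $D_n\ge\Pn H_\psi/R$. The function $H_\psi$ takes values in $[0,C]$ and is $C$-Lipschitz in $\psi$. The multiplicative Chernoff bound on a $1/n$-net gives $\Pn H_\psi\ge A(\psi)/2-C\log n/n$ for all $\psi$, with probability at least $1-1/n$. It remains to bound $A$ from below.

We can write $A(\psi)=\int\|\nabla_zp_\psi\|^2d\nu$, where $\nu$ is a nonzero, compactly supported, absolutely continuous measure. Thus $A$ is real analytic, and $\int\|F\|^2d\nu>0$ for every real analytic $F\not\equiv0$.

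\emph{Separated components.} For $h_1,\dots,h_K\in\R^K$ with $\sum_j\|h_j\|^2=1$, Lemma~\ref{lmm:indep} shows that
\[
\int\Big\|\sum_j\pi_jf_{\eta_j}\frac{e_j}{v_j}h_j\Big\|^2d\nu>0 .
\]
By compactness this is at least $1/C$, uniformly over $h$ and separated $\psi$. Taking $h_j=b_j/\beta$ gives $A\ge\beta^2/C$.

\emph{General components.} We use the curve selection lemma \cite{Loj}: if a point lies in the closure of a set defined by finitely many real analytic equations and inequalities, then some real analytic curve passes through the point at $s=0$ and lies in the set for all small $s>0$. Suppose that $A/\beta^4$ has infimum zero. Applying the lemma to
\[
\{(\psi,\lambda):\psi\in\Psi,\ \lambda>0,\ A(\psi)<\lambda\beta(\psi)^4\}
\]
gives an analytic curve $\psi_s$, with $\psi_s\in\Psi$ and $\beta(\psi_s)>0$ for small $s>0$, along which $A/\beta^4\to0$ as $s\downarrow0$.

Let $F_s=\nabla_zp_{\psi_s}$ and $F^{(l)}=\partial_s^lF_s|_{s=0}$. Each $F^{(l)}$ is a finite sum of polynomials times Gaussian densities, so it is real analytic in $(u,y,z)$. At $u=0$ we have $\int y^2p_\psi\,dy=\sum_j\pi_j\{(c_j+\ip{b_j}{z})^2+v_j\}$, and therefore
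\begin{equation}\label{eq:moment}
\E_Z\int y^2\ip{Z}{F_s(0,y,Z)}\,dy=2\sum_j\pi_j(s)\|b_j(s)\|^2 .
\end{equation}
The right side vanishes to some finite order $m\ge0$ at $s=0$. Since $\pi_j\ge1/R$, we get $\beta(\psi_s)^4=O(s^{2m})$. Differentiating \eqref{eq:moment} $m$ times under the Gaussian integrals shows that $F^{(m)}\not\equiv0$. If $l\le m$ is the first index with $F^{(l)}\not\equiv0$, then
\[
A(\psi_s)=\frac{s^{2l}}{(l!)^2}\int\|F^{(l)}\|^2d\nu+O(s^{2l+1}),
\]
and the integral is positive. So $A/\beta^4$ does not tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:generic}]
We use the following fact twice. If $F$ is a nonzero real analytic function on a connected manifold, then at each zero of $F$ there is, in local coordinates, a multi-index $\alpha$ with
\begin{equation}\label{eq:hyper}
\partial^\alpha F=0,\qquad\nabla\partial^\alpha F\ne0 .
\end{equation}
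In particular, the zeros lie in countably many smooth hypersurfaces.

\emph{Reduction to a face.} Let $G(\psi)=0$, and suppose that $\psi$ has $K'\ge r$ distinct components, with multiplicities $n_1,\dots,n_{K'}$. Merging equal components gives a stationary point of the $K'$-component likelihood under the same constraints, except that the weights are bounded below by $n_j/R$.

Split this constraint set into faces according to which constraints are active. Each face $\mathcal F$ is a connected analytic manifold of dimension $m<K(r+3)$, on which $\det[a_1\cdots a_r]\not\equiv0$. A stationary point is a critical point of the likelihood restricted to its face. There are finitely many multiplicities and faces. It therefore suffices to fix $\mathcal F$ and show that, for almost every law, no critical point on $\mathcal F$ with distinct components has $\det[a_1\cdots a_r]=0$.

Let $\mathcal F_0$ be the open part of $\mathcal F$ where the components are distinct. Let $\Gamma(\psi,\eta)$ and $\Gamma_\mu(\psi)$ be the gradients on $\mathcal F$ of $\int\log p_\psi\,d\mu_\eta$ and $\int\log p_\psi\,d\mu$. They are smooth, because all derivatives of $\log p_\psi$ grow polynomially. Also $\Gamma$ is analytic in $\eta$, because $\mu_\eta$ is a nondegenerate Gaussian law.

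\emph{Nondegeneracy.} Let $\xi$ be a unit tangent vector at $\psi\in\mathcal F_0$, and put
\[
F_{\psi,\xi}(\eta)=\ip{\xi}{\Gamma(\psi,\eta)}=\E_U\int\frac{\partial_\xi p_\psi}{p_\psi}\,f_\eta\,dy .
\]
We claim that $F_{\psi,\xi}\not\equiv0$. The function $\partial_\xi p_\psi$ is a linear combination of the $f_{\eta_j}$ and their derivatives in $\eta$. If $F_{\psi,\xi}\equiv0$, the same combination gives $\E_U\int(\partial_\xi p_\psi)^2/p_\psi\,dy=0$, so $\partial_\xi p_\psi\equiv0$. Write the coordinates of $\xi$ with dots. Lemma~\ref{lmm:indep} then gives
\[
\frac{\dot\pi_j}{\pi_j}+\frac{(\dot c_j+\ip{\dot a_j}{u})e_j}{v_j}+\frac{\dot v_j(e_j^2-v_j)}{2v_j^2}\equiv0\qquad\text{for all }j .
\]
This forces $\xi=0$, which proves the claim.

\emph{Choice of the components.} We count dimensions as in \cite{Sontag}. Suppose the vectors $\Gamma(\psi,\eta_l^*)$, $l\le N$, fail to span the tangent space at some $\psi\in\mathcal F_0$. Then all the $\eta_l^*$ are zeros of some $F_{\psi,\xi}$, so they satisfy \eqref{eq:hyper} with some multi-indices $\alpha_l$. For fixed multi-indices, these conditions define a manifold of codimension $N$ in the variables $(\psi,\xi,\eta_1^*,\dots,\eta_N^*)$. The pair $(\psi,\xi)$ has dimension $2m-1<N$, so the projection of this manifold on $(\eta_1^*,\dots,\eta_N^*)$ is a null set. Fix the $\eta_l^*$ outside these countably many null sets.

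\emph{Choice of the weights.} The zeros of $\det[a_1\cdots a_r]$ in $\mathcal F_0$ lie in countably many hypersurfaces $\Sigma$. In a chart, the $m$ equations
\[
\Gamma_\mu(\psi)+\sum_l\lambda_l\Gamma(\psi,\eta_l^*)=0
\]
have full rank in $\lambda$. Their solutions in $\Sigma\times(0,\infty)^N$ thus form a manifold of dimension $(m-1)+N-m=N-1$, whose projection on $\lambda$ is a null set. The argument is unchanged if $\Gamma_\mu$ is omitted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:negative}]
Let $\varphi$ be the standard normal density. We first record a bound that justifies the limits below. If $F=\nu*\varphi$, then $F'/F$ and $1+F''/F$ at $z$ are the first two moments of $s-z$ under the probability measure proportional to $\varphi(s-z)\nu(ds)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Big(\frac{F'}{F}\Big)^2\le1+\frac{F''}{F}\le4\log\frac{\int e^{-(s-z)^2/4}\nu(ds)}{\int e^{-(s-z)^2/2}\nu(ds)} .
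\end{equation}
The right side is $O(1+z^2)$ uniformly over any family of measures whose mass on unit intervals is bounded above and whose mass on one fixed bounded interval is bounded below.

Take $r=K\ge2$. Let $\psi$ have $\pi_j=1/K$, $c_j=0$, $b_j=v_j=1$, and $a_j$ equal to the $j$th basis vector. For $s\in\R^K$ and $y\in\R$, put $u_j=y-s_j$. Then $e_j=s_j-Z$ and $p_\psi=F(Z)$, where $F=(K^{-1}\sum_j\delta_{s_j})*\varphi$. With $m_j=\E_Z[w_je_j]$, define $T(s,y)\in\R^5$ by
\begin{gather*}
T_1=\sum_jm_j=\E\frac{F'(Z)}{F(Z)},\qquad
T_2=\sum_j\E[w_je_jZ]=\E\frac{ZF'(Z)}{F(Z)},\\
T_3=\sum_j\E[w_j(e_j^2-1)]=\E\frac{F''(Z)}{F(Z)},\qquad
T_4=\sum_jm_ju_j,\qquad T_5=\sum_{j,l}m_ju_l .
\end{gather*}
Suppose $T$ has mean zero under some finitely supported law of $(s,y)$. Permute the coordinates of $s$ uniformly at random, which leaves $T$ unchanged. By symmetry, all the equations \eqref{eq:fixed} then hold, and the lemma follows.

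Suppose instead that this fails for every $K$. By the separating hyperplane theorem, for each $K$ there is a unit vector $\alpha\in\R^5$ with $\ip{\alpha}{T(s,y)}\ge0$ for all $(s,y)$. We will deduce that $Z$ is Gaussian.

Since $s_j=e_j+Z$,
\[
T_4=yT_1-(1+T_2+T_3),\qquad T_5=T_1\Big(Ky-\sum_ls_l\Big).
\]
The function $T_1$ is not identically zero, so letting $y\to\pm\infty$ gives $\alpha_4+K\alpha_5=0$. Next take $y=0$ and $s=(t,t',\dots,t')$ with $t\ne\E Z$, and let $t'\to\pm\infty$. By \eqref{eq:jensen} and dominated convergence, $T_1\to t-\E Z$ while $T_2,T_3,T_4$ stay bounded. So $T_5$ is unbounded in both directions, and $\alpha_4=\alpha_5=0$.

Let $K\to\infty$ along a subsequence on which $\alpha$ converges. Every probability measure $\nu$ on a bounded interval is a weak limit of equally weighted $K$-point measures on that interval. The limiting unit vector $(\alpha_1,\alpha_2,\alpha_3)$ therefore satisfies
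\begin{equation}\label{eq:separate}
\E\,\frac{(\alpha_1+\alpha_2Z)F'(Z)+\alpha_3F''(Z)}{F(Z)}\ge0\qquad\text{for }F=\nu*\varphi .
\end{equation}
This inequality does not depend on the total mass of $\nu$. Give $\nu$ the density $1+\delta\cos(\omega s+\omega_0)$ on $[-t,t]$, with $|\delta|\le1/2$, and let $t\to\infty$. By \eqref{eq:jensen}, inequality \eqref{eq:separate} holds for $F(z)=1+\delta e^{-\omega^2/2}\cos(\omega z+\omega_0)$. Letting $\delta\to0$ from both sides gives
\[
\E[(\alpha_1+\alpha_2Z)h'(Z)+\alpha_3h''(Z)]=0
\]
for $h(z)=\cos(\omega z+\omega_0)$, and hence for $h(z)=e^{i\omega z}$.

We finish as in Stein's characterization of the normal law. The characteristic function $\chi$ of $Z$ satisfies
\[
\alpha_2\chi'(\omega)=(\alpha_3\omega-i\alpha_1)\chi(\omega).
\]
If $\alpha_2=0$, then $\alpha_1=\alpha_3=0$ because $\chi\ne0$ near the origin, and this is impossible. So $\chi$ is the exponential of a quadratic polynomial and $Z$ is Gaussian, contrary to the hypothesis.
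\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BWY} S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.} 45, 2017.
\bibitem{CVD} A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.
\bibitem{CSXZ} Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.
\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1977.
\bibitem{Dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M. I. Jordan, M. J. Wainwright and B. Yu. Singularity, misspecification, and the convergence rate of EM. arXiv:1810.00828.
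\bibitem{Ghosh} A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842.
\bibitem{GM} A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. arXiv:2406.01149.
\bibitem{Hathaway} R. J. Hathaway. A constrained EM algorithm for univariate normal mixtures. \emph{J. Statist. Comput. Simul.} 23, 1986.
\bibitem{KYB} J. M. Klusowski, D. Yang and W. D. Brinda. Estimating the coefficients of a mixture of two linear regressions by expectation maximization. arXiv:1704.08231.
\bibitem{KC} J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. arXiv:1905.12106.
\bibitem{KHC} J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. arXiv:2006.02601.
\bibitem{KQCCD} J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. \emph{COLT}, 2019.
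\bibitem{Li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 1991.
\bibitem{LD} K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Ann. Statist.} 17, 1989.
\bibitem{Loj} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.
\bibitem{LH} Z. Luo and A. Hashemi. Unveiling the cycloid trajectory of EM iterations in mixed linear regression. \emph{ICML}, 2024.
\bibitem{MH} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. \emph{ICLR}, 2023.
\bibitem{Sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
\bibitem{TPMT} N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. arXiv:2510.19382.
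\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
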